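\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,tabularx}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\infconv}{\mathbin{\square}}
\newcommand{\dom}{\operatorname{dom}}
\newcommand{\pmin}{p_{\min}}
\newcommand{\pmax}{p_{\max}}

\title{\bfseries Exact value functions in near-linear time\\
for two lossy stores and for commensurable fleets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The complete value function of one energy store can be computed in
$O(N\log N)$ operations, where $N$ is the total number of pieces of the convex
piecewise-linear hourly costs. For two stores, the recent exact recursion of
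Girard pays in every hour a face count that grows as the square of the number
of distinct slopes. We show that this cost can be avoided. On a fixed transport
network with lossless lines, the exact value functions of \emph{all} hours and
an optimal schedule are computed in $O(N\log N)$ arithmetic operations, after
which any value or subgradient is read in $O(\log N)$. This holds for two stores
with arbitrary efficiencies and non-decreasing costs, whose conjugate value
function reduces to fourteen curves of linear size. It holds for any fixed
number $d$ of lossless stores, with $2^d$ curves. It also holds for any fixed
number of lossy stores whose efficiencies are powers of one fixed number,
provided the cost slopes are positive and of bounded ratio. Under the Orthogonal
Vectors conjecture, the exponential dependence on $d$ is necessary, and for
large $d$ neither hypothesis of the last case can be dropped, whatever
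representation is used.
\end{abstract}

\section{Introduction}

A store facing known convex hourly costs can be operated by a recursion on one
convex function of its level. If the cost curves have $N$ linear pieces in all,
that function is obtained exactly in $O(N\log N)$ operations~\cite{TL}. It
answers more than the scheduling question: its slopes are the water values, and
it serves as the terminal condition of a rolling policy or as the recourse
function of a scenario. Real systems hold several stores that interact through
the price. Optimising them one at a time can stall at a suboptimal point, so an
exact recursion has to carry a function of all the levels.

Girard~\cite{G} recently studied that function through its conjugate. For two
lossy stores at one bus, he proved that the conjugate breaks only along
verticals, horizontals and at most four lines through the origin. He proved an
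analogous statement for $d$ lossless stores. His recursion labels the faces of
the resulting arrangement. For two stores their number is measured to be the
square of the number of distinct slopes, and it is paid in every hour; he calls
this the \emph{catalogue law}. The number of positions that the walls can take
is left unbounded, and positions and faces are named as the obstacle to
carrying more than one state.

The face count really can be quadratic. Two independent price takers can have
the conjugate value function
\[
\sum_{t=1}^T(s_1-p_t)_+ +\sum_{t=1}^T(s_2-p_t)_+ ,
\]
which has $(T+1)^2$ faces for distinct prices. But this function is a sum of
two curves, and nobody would store its faces. The present paper shows that
coupled stores behave in almost the same way. A fixed number of univariate
curves determines the value function. More importantly, the curves can be chosen
so that a Bellman step \emph{never adds two long curves}. It inserts the new
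hour's breakpoints, and otherwise it only cuts existing curves and joins the
parts. Balanced trees perform each such move in logarithmic time.

\paragraph{Contributions.}
Throughout, the network and the efficiencies are fixed, lines are lossless, and
upper bounds count arithmetic operations and comparisons.
\begin{enumerate}
\item \emph{Two lossy stores cost as little as one} (Theorem~\ref{thm:pair}).
For any two efficiencies and non-decreasing costs, the conjugate value function
after $T$ hours reduces to at most fourteen curves, each with at most $4N+52T$
kinks. The functions of all hours and an optimal schedule are computed in
$O(N\log N)$ operations. The two stores may sit at different buses.
\item \emph{The same order for any fixed number of stores}
(Theorem~\ref{thm:fleet}), if they are lossless, or if their efficiencies are
powers of a number $q$ and the slopes are positive and of bounded ratio. The
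tool is an exact rounding of water values to the powers of $q$.
\item \emph{Limits on every representation} (Theorem~\ref{thm:limits}). Under
the Orthogonal Vectors conjecture, the second result needs its exponential
dependence on $d$. For large $d$ it also needs both hypotheses of its lossy case.
\end{enumerate}

\paragraph{Organisation.}
Part~I contains the algorithms. Section~\ref{sec:rec} sets up the recursion,
Section~\ref{sec:pair} treats the pair and Section~\ref{sec:fleet} treats larger
fleets. Part~II gives the lower bounds and the discussion. All proofs are in the
appendices.

\subsection{Related work and positioning}

Table~\ref{tab:pos} lists the closest results.

\begin{table}[t]
\centering\footnotesize
\caption{Methods for storage dispatch with convex piecewise-linear costs.}
\label{tab:pos}
\begin{tabularx}{\linewidth}{@{}lXXX@{}}
\toprule
method & problem class & cost & output\\
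\midrule
Tseng--Luo~\cite{TL} & one store & $O(N\log N)$ & value function\\
Girard~\cite{G} & two stores, or $d$ lossless stores, at one bus
 & at least the face count, every hour & all value functions\\
Dong--Lee--Ye~\cite{DLY} & bounded-treewidth LP
 & $\widetilde O(N\log(1/\varepsilon))$ & one approximate optimum\\
Dadush et al.~\cite{DKNOV} & generalised flows & strongly polynomial
 & one exact optimum\\
this paper & Theorems~\ref{thm:pair} and~\ref{thm:fleet} & $O(N\log N)$
 & all value functions, exact optimum\\
\bottomrule
\end{tabularx}
\end{table}

\paragraph{Storage scheduling.}
Cruise, Flatley, Gibbens and Zachary~\cite{CFGZ} developed the Lagrangian theory
of one store with market impact. Anjos, Cruise and Sol\`a Vilalta~\cite{ACS}
studied two units described by their energy and power ratings. The
survey~\cite{ZTECA} names fleets with differing efficiencies as a major
challenge. From~\cite{G} we take the problem, the conjugate form of the
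recursion, the four rays of the pair and the recovery of a schedule from
subgradients. The facts we need about them are proved again here, for networks.

\paragraph{Recursions on a chain.}
For one store the conjugate step adds a curve and clips a derivative. The same
step solves total-variation problems on a chain~\cite{J,KPR}. The clamp of
Section~\ref{sec:pair} is a two-dimensional version of that clipping.

\paragraph{Thresholds and gains.}
Convex problems with total-variation coupling split into one minimum cut per
threshold; this is due to Hochbaum~\cite{H}, see also~\cite{C}.
Lemma~\ref{lem:round} with $K=1$ and unit ratios is that theorem, and its general
form extends it to couplings with gains. Tardos and Wayne~\cite{TW} rounded gains
to powers of a common base in order to approximate generalised flows. Persistent
balanced trees~\cite{DSST,BFS} are used as standard tools.

\part{Carrying curves instead of faces}

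\section{The recursion and its two operations}
\label{sec:rec}

\subsection{Problem class}

A \emph{park} consists of a network and $d$ stores. Store $i$ sits at bus $b(i)$
and has round-trip efficiency $\eta_i\in(0,1]$. In hour $t=1,\dots,T$ the levels
change by $x_t\in B_t$ and must satisfy $\ell_t=\ell_{t-1}+x_t\in E_t$. Here
$B_t,E_t\subset\R^d$ are compact boxes and $\ell_0$ is given. Store $i$ puts the
load $L_i(x)=\max(x,\eta_ix)$ on its bus. Each line carries, without loss, a flow
in a compact interval that may depend on $t$. Bus $b$ pays $\psi_{b,t}(z)$, where
$z$ is the load of its stores plus its net export. The curves $\psi_{b,t}$ are
finite, convex and piecewise linear on $\R$. They are non-decreasing, unless every
$\eta_i$ equals $1$.

Separate charge and discharge coefficients reduce to this form by rescaling the
levels. In particular, a reservoir that can only discharge counts as lossless.
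Inflows are absorbed by translating the boxes $E_t$.

Let $n_t$ be the total number of pieces of the curves of hour $t$, and put
$N=\sum_tn_t\ge T$. Let $\pmin$ and $\pmax$ be the extreme slopes, and let
$\eta_{\min}=\min_i\eta_i$. In a lossless park, adding a constant to all slopes
changes the cost by an affine function of the final levels. We may therefore
always assume $\pmin\ge0$.

Write $G_t(x)$ for the cost of hour $t$ minimised over the line flows, with
$G_t=+\infty$ outside $B_t$. With $\delta$ denoting a convex indicator and
$\infconv$ infimal convolution, the cost of reaching given levels obeys
\begin{equation}
V_0=\delta_{\{\ell_0\}},\qquad V_t=(V_{t-1}\infconv G_t)+\delta_{E_t}.
\label{eq:primal}
\end{equation}
The domain of $V_t$ is a box, found by propagating one interval per store, and we
assume it is non-empty. The cost-to-go towards given final levels is obtained from
the same recursion by reversing time and negating the levels.

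\subsection{The conjugate step}

We carry $W_t=V_t^*$, a finite function of the water values $s\in\R^d$. For an
interval $J$ write $\chi_J(v)=\sup_{x\in J}xv$. By polyhedral duality~\cite{R},
one hour of~\eqref{eq:primal} consists of an \emph{addition}
$U\leftarrow U+G_t^*$, followed by a \emph{clamp}
\begin{equation}
U(s)\;\leftarrow\;\min_\sigma\ \bigl\{U(\sigma,s_{-i})+\chi_J(s_i-\sigma)\bigr\}
\label{eq:clamp}
\end{equation}
for each level constraint $\ell_i\in J$. Here $(\sigma,s_{-i})$ is $s$ with its
$i$-th coordinate replaced by $\sigma$. A \emph{carried function} is one of the
$G_t^*$ or any function met along this recursion.

\begin{lemma}[Price window]
\label{lem:window}
Let $I=[\underline s,\overline s]$ with $0\le\underline s\le\eta_{\min}\pmin$ and
$\overline s\ge\pmax$. Let $U$ be a carried function, with
$\dom U^*=\prod_i[\ell_i^-,\ell_i^+]$, and let $\hat s$ be the projection of $s$
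on $I^d$. Then
\[
U(s)=U(\hat s)+\sum_i\bigl[\ell_i^+(s_i-\overline s)_+
-\ell_i^-(\underline s-s_i)_+\bigr].
\]
For $s\in I^d$ the minimum in~\eqref{eq:clamp} is attained in $I$. For
$\ell\in\dom U^*$ the maximum of $\langle s,\ell\rangle-U(s)$ is attained in $I^d$.
\end{lemma}

The hourly term has a dual description in terms of bus prices. Drop the index
$t$. Let $B_i^+$ and $B_i^-$ be the images of the $i$-th side of $B$ under
$x\mapsto\max(x,0)$ and $x\mapsto\min(x,0)$. Let $J_e$ be the flow interval of a
line $e$ from $b$ to $b'$. Let $\bar\psi_b$ be $\psi_b$ restricted to a compact
interval containing all attainable loads. Its conjugate $\bar\psi_b^*$ is finite,
and has kinks only at slopes of $\psi_b$.

\begin{lemma}[The hourly term]
\label{lem:hour}
For $I$ as in Lemma~\ref{lem:window}, $G^*(s)$ is the minimum, over bus prices
$\pi_b\in I$, of
\[
\sum_b\bar\psi_b^*(\pi_b)+\sum_{e=(b,b')}\chi_{J_e}(\pi_{b'}-\pi_b)
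+\sum_i\Bigl[\chi_{B_i^+}(s_i-\pi_{b(i)})+\chi_{B_i^-}(s_i-\eta_i\pi_{b(i)})\Bigr].
\]
\end{lemma}

\subsection{Rounding prices without losing optimality}

Fix $q>1$ and an integer $K\ge1$. A \emph{price program} minimises
\[
P(y)=\sum_vf_v(y_v)+\sum_{e=(u,v)}\chi_e(y_u-\gamma_ey_v),\qquad y_v\in[1,q^K],
\]
with some variables, the \emph{terminals}, held fixed. Each $f_v$ is finite,
convex and piecewise linear on $\R$. Each $\chi_e$ is the support function of a
compact interval, and each $\gamma_e$ is an integer power of $q$.

Write $y>0$ as $\vartheta q^j$ with \emph{mantissa} $\vartheta\in[1,q)$. For
$\theta\in[1,q)$ put
\[
R_\theta y=\begin{cases}q^{j+1},&\theta<\vartheta,\\
q^j,&\theta\ge\vartheta,\end{cases}
\]
and apply $R_\theta$ to vectors coordinatewise. Let $\mathcal Y=\{1,q,\dots,q^K\}$.
The \emph{rounded program} $P_\theta$ has its variables in $\mathcal Y$. It has the
same terms $\chi_e$, and $f_v$ is replaced by $f_{v,\theta}$, where
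\[
f_{v,\theta}(1)=f_v(1),\qquad
f_{v,\theta}(q^{j+1})-f_{v,\theta}(q^j)=(q^{j+1}-q^j)\,f_v'(\theta q^j).
\]
Derivatives are right derivatives throughout, and $\E$ denotes the average over
$\theta\in[1,q)$.

\begin{lemma}[Exact rounding]
\label{lem:round}
If $y$ is optimal for $P$ with terminal values $s$, then for every $\theta$ the
vector $R_\theta y$ is optimal for $P_\theta$ with terminal values $R_\theta s$.
The optimal values $U(s)$ of $P$ and $F_\theta(Y)$ of $P_\theta$ satisfy
\begin{equation}
U(s)=\E\,F_\theta(R_\theta s).
\label{eq:layers}
\end{equation}
\end{lemma}

\subsection{What the recursion returns}

\begin{definition}[Readable representation]
A representation of a carried function $U$ is \emph{readable} if it answers each of
the following in $O(\log N)$ operations.
\begin{enumerate}
\item[(a)] Given $s\in\R^d$, return $U(s)$ and $O(1)$ points whose convex hull is
$\partial U(s)$.
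\item[(b)] Given $\ell\in\dom U^*$, return a maximiser of
$\langle s,\ell\rangle-U(s)$.
\end{enumerate}
\end{definition}

For $U=W_t$, the two queries give the cost $V_t(\ell)$ and a vector of water values
in $\partial V_t(\ell)$.

\begin{lemma}[Recovery]
\label{lem:recover}
Given readable representations of all carried functions, an optimal schedule, with
free or prescribed final levels, is found in $O(T\log N)$ operations.
\end{lemma}

\section{Carrying a lossy pair: fourteen curves}
\label{sec:pair}

Let $d=2$. By Lemma~\ref{lem:window} it suffices to work on the quadrant $\R_+^2$.
Let $\rho_1<\dots<\rho_m$ be the distinct values among $1$, $\eta_1$, $1/\eta_2$
and $\eta_1/\eta_2$, so that $m\le4$. The rays $s_1=\rho_ks_2$ cut the quadrant into
the closed sectors
\[
\Sigma_k=\{s\in\R_+^2:\ \rho_ks_2\le s_1\le\rho_{k+1}s_2\},\qquad k=0,\dots,m,
\]
where $\rho_0=0$ and $\rho_{m+1}s_2$ is read as $+\infty$.

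\begin{definition}[The curves of a function]
A function $U$ on $\R_+^2$ is \emph{sector-separable} if
$U(s)=f_k(s_1)+g_k(s_2)$ on each $\Sigma_k$. Its \emph{curves} are the $f_k$, the
$g_k$, and the restrictions $h_k(y)=U(\rho_ky,y)$ for $k=1,\dots,m$.
\end{definition}

There are $3m+2\le14$ curves. The $h_k$ are redundant, since
$h_k(y)=f_k(\rho_ky)+g_k(y)$. They are stored because they are the only sums of
long curves that a clamp ever needs.

\begin{theorem}[Two stores with arbitrary losses]
\label{thm:pair}
Fix a park of two stores with any efficiencies in $(0,1]$, and let the cost curves
be non-decreasing. Then:
\begin{enumerate}
\item[(i)] every carried function is sector-separable, and each of its curves has
at most $4N+52T$ kinks;
\item[(ii)] readable representations of $W_0,\dots,W_T$ and an optimal schedule are
computed in $O(N\log N)$ operations and memory.
\end{enumerate}
The network enters the construction of the curves only through $O(N)$ minimum-cut
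computations on the one-hour network.
\end{theorem}

The addition is cheap, because the curves of $G_t^*$ have only $O(n_t)$ kinks. The
difficulty is the clamp, which can change a large part of every curve. After
subtracting a linear function, a one-sided clamp on the first store replaces $s_1$
by its minimum or its maximum with a \emph{frontier} $\varphi(s_2)$, the least
minimiser of $U(\cdot,s_2)$. Inside a sector the first partial derivative depends on
$s_1$ alone. This forces the frontier to have the form
\begin{equation}
\varphi(y)=\min_{0\le k\le m}\ \max(x_k,\rho_ky),\qquad x_0\ge x_1\ge\dots\ge x_m,
\label{eq:frontier}
\end{equation}
where $x_k$ is the least minimiser of $f_k$. The frontier thus alternates between
vertical segments and segments of the rays, and it has at most $2m+1$ pieces however
many kinks $U$ has. On a vertical segment $U$ is a stored curve $g_k$ plus a constant,
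and on a ray it is a stored curve $h_k$. Every new curve is therefore assembled from
$O(1)$ parts of old ones.

This assembly copies kinks from one curve to another, so sizes could in principle
double every hour. To exclude this, we run the same assembly on an integer-valued
monotone function that jumps at every kink. Its range bounds the number of kinks, and
it grows by at most $13$ per one-sided clamp. The details are in
Appendix~\ref{app:pair}.

\begin{remark}[Positions, and optimality]
By (i), the vertical and horizontal walls of $W_t$ occupy at most $5(4N+52T)$
positions in the open quadrant. This bounds the position alphabet left open
in~\cite{G}. The order $N\log N$ cannot be improved by a comparison-based algorithm
that outputs ordered curves, since the example in the introduction sorts the prices
(compare~\cite{TL}).
\end{remark}

\begin{remark}[Self-discharge and variable efficiencies]
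If the charge and discharge coefficients depend on the hour, take as rays all the
$m\le4T$ ratios that occur. The same proof gives $3m+2$ curves with $O(N+mT)$ kinks
each, computed in $O(mN\log N)$ operations. Self-discharge reduces to this case by
rescaling the levels hour by hour.
\end{remark}

\section{Beyond two stores: commensurable efficiencies}
\label{sec:fleet}

For more than two stores we use Lemma~\ref{lem:round} on the whole horizon.

\begin{theorem}[Any fixed number of stores]
\label{thm:fleet}
Assume one of the following.
\begin{enumerate}
\item[(a)] All stores are lossless and the slopes are arbitrary. In this case put
$K=1$.
\item[(b)] Every $\eta_i$ is an integer power of a given $q>1$, and
$0<\pmin$ and $\pmax\le q^K\eta_{\min}\pmin$ for an integer $K\ge1$.
\end{enumerate}
Then every $W_t$ is determined by $(K+1)^d$ step functions of one variable, each with
at most $N+1$ steps. For a fixed park and fixed $K$, readable representations of
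$W_0,\dots,W_T$ and an optimal schedule are computed in $O(N\log N)$ operations and
memory. On a single bus, the step functions of all hours cost
$O\bigl(dK(K+1)^dN\log N\bigr)$ operations, with an absolute constant.
\end{theorem}

After a normalisation of prices, each carried function is the value of a price program
whose terminals are the $d$ water values. The step functions are the maps
$\theta\mapsto F_\theta(Y)$ of~\eqref{eq:layers}, one for each $Y\in\mathcal Y^d$. A clamp
at the grid point $Y$ has a real minimiser $\sigma^\star$. By Lemma~\ref{lem:round}, the
rounded clamp has the minimiser $R_\theta\sigma^\star$, which changes value at most once
as $\theta$ runs through $[1,q)$. The new step function is therefore an initial part of
one old function followed by a final part of another, up to constants.
Appendix~\ref{app:fleet} gives the proof.

\begin{remark}[Arbitrary efficiencies]
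\label{rem:bracket}
Let $\pmin>0$ and $q=1+\varepsilon\le2$. Round each efficiency up, and then down, to a
power of $q$. Theorem~\ref{thm:fleet} applies to both parks, with
$K=O\bigl(\varepsilon^{-1}\log(2\pmax/(\eta_{\min}\pmin))\bigr)$. Since the costs are
non-decreasing, the two exact value functions bracket the true one at every hour and
state. Pricing an optimal schedule of the first park in the second shows that the
bracket has width at most $\varepsilon\pmax$ times the energy which that schedule
discharges.
\end{remark}

\part{Limits and discussion}

\section{Where the construction stops}
\label{sec:limits}

Theorem~\ref{thm:fleet} is exponential in $d$, and its lossy case makes two assumptions
that Theorem~\ref{thm:pair} does not make. A large face count would not show that these
restrictions are needed, as the introduction illustrates. We therefore give lower bounds
for arbitrary data structures.

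The \emph{Orthogonal Vectors conjecture} states that for every $\varepsilon>0$ there is
a $c$ such that no $O(M^{2-\varepsilon})$-time algorithm decides whether two sets of $M$
vectors in $\{0,1\}^{c\log_2M}$ contain an orthogonal pair, one from each set. It follows
from the Strong Exponential Time Hypothesis~\cite{W,IPZ}.

Call a deterministic word-RAM data structure \emph{$(C,\delta)$-fast} if it is built in
time $O(\Lambda^C)$ from a rational instance of bit length $\Lambda$, and then returns
$W_T(s)$, for any rational $s$ of bit length $\lambda$, in time
$O(\Lambda^{1-\delta}\lambda^C)$. This asks only for polynomial preprocessing and for
queries slightly faster than reading the instance.

\begin{theorem}[The restrictions are needed]
\label{thm:limits}
Assume the Orthogonal Vectors conjecture, and let $C\ge1$ and $0<\delta<1$. The following
hold on a single bus, with power and level boxes that may vary by hour.
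\begin{enumerate}
\item[(i)] There is a $\beta>0$ such that lossless parks, with $d$ part of the input,
have no $(C,\delta)$-fast structure, even if both time bounds are multiplied by
$2^{\beta d}$.
\item[(ii)] For every rational $\eta\in(0,1)$ there is a $d$ such that the park with one
store of efficiency $\eta$ and $d-1$ lossless stores has no $(C,\delta)$-fast structure,
even when all slopes are positive.
\item[(iii)] For all rational $\eta_1,\eta_2\in(0,1)$ with $\log\eta_1/\log\eta_2$
irrational, there is a $d$ such that the park with these two stores and $d-2$ lossless
stores has no $(C,\delta)$-fast structure, even when $\pmin>0$ and
$\pmax/\pmin\le(\eta_1\eta_2)^{-4}$.
\end{enumerate}
\end{theorem}

Part (ii) keeps commensurability and drops the bound on the price ratio. Part (iii) does
the opposite. In both, repeated transfers through a lossy store compare water values at
many different ratios. A pair of stores can then encode a block of bits, and one
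evaluation of $W_T$ tests a query vector against many stored vectors. The construction is
in Appendix~\ref{app:limits}.

\section{Discussion and conclusion}

The catalogue law of~\cite{G} measures the cost of storing faces. For two stores, and for
the fleets of Theorem~\ref{thm:fleet}, the value function itself needs only a fixed number
of curves of linear size. The whole sequence of value functions then costs the same order
as sorting the prices. This includes stores at different buses of a transport network,
which~\cite{G} handles by coordination. It also extends to two-stage recourse: with one
representation per scenario, the expected cost-to-go and a subgradient are evaluated
exactly in time linear in the number of scenarios, without overlaying subdivisions.

The scope is limited in three ways. The upper bounds count operations rather than bits,
and the numbers in Theorem~\ref{thm:pair} can involve products of up to order $T$
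efficiencies. No implementation is reported, and the factor $(K+1)^d$ is large when $K$ is.
Networks with Kirchhoff constraints and multistage scenario trees are not covered.

The main open case is that of three lossy stores with arbitrary efficiencies.
Theorem~\ref{thm:limits} needs a larger number of stores, and Remark~\ref{rem:bracket}
gives only a bracket. We do not know whether three such stores admit a readable
representation that can be built in near-linear time.

\begin{thebibliography}{99}\small
\bibitem{G} R.~Girard. Exact value functions and sensitivities for energy storage by fast
Legendre transforms. arXiv:2610.31213, 2026.
\bibitem{TL} P.~Tseng and Z.-Q.~Luo. On computing the nested sums and infimal convolutions
of convex piecewise-linear functions. \emph{J. Algorithms} 21, 1996.
\bibitem{DLY} S.~Dong, Y.~T.~Lee and G.~Ye. A nearly-linear time algorithm for linear
programs with small treewidth: a multiscale representation of robust central path.
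\emph{STOC}, 2021.
\bibitem{DKNOV} D.~Dadush, Z.~K.~Koh, B.~Natura, N.~Olver and L.~A.~V\'egh. A strongly
polynomial algorithm for linear programs with at most two nonzero entries per row or
column. \emph{STOC}, 2024.
\bibitem{CFGZ} J.~Cruise, L.~Flatley, R.~Gibbens and S.~Zachary. Control of energy storage
with market impact: Lagrangian approach and horizons. \emph{Oper. Res.} 67, 2019.
\bibitem{ACS} M.~F.~Anjos, J.~R.~Cruise and A.~Sol\`a Vilalta. Control of two energy storage
units with market impact: Lagrangian approach and horizons. arXiv:2003.05715, 2020.
\bibitem{ZTECA} S.~Zachary, S.~Tindemans, M.~Evans, J.~Cruise and D.~Angeli. Scheduling of
energy storage. \emph{Phil. Trans. R. Soc. A} 379, 2021.
\bibitem{J} N.~A.~Johnson. A dynamic programming algorithm for the fused lasso and
$L_0$-segmentation. \emph{J. Comput. Graph. Statist.} 22, 2013.
\bibitem{KPR} V.~Kolmogorov, T.~Pock and M.~Rol\'inek. Total variation on a tree.
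\emph{SIAM J. Imaging Sci.} 9, 2016.
\bibitem{H} D.~S.~Hochbaum. An efficient algorithm for image segmentation, Markov random
fields and related problems. \emph{J. ACM} 48, 2001.
\bibitem{C} A.~Chambolle. Total variation minimization and a class of binary MRF models.
\emph{EMMCVPR}, 2005.
\bibitem{TW} \'E.~Tardos and K.~D.~Wayne. Simple generalized maximum flow algorithms.
\emph{IPCO}, 1998.
\bibitem{DSST} J.~R.~Driscoll, N.~Sarnak, D.~D.~Sleator and R.~E.~Tarjan. Making data
structures persistent. \emph{J. Comput. System Sci.} 38, 1989.
\bibitem{BFS} G.~E.~Blelloch, D.~Ferizovic and Y.~Sun. Just join for parallel ordered sets.
\emph{SPAA}, 2016.
\bibitem{R} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{W} R.~Williams. A new algorithm for optimal 2-constraint satisfaction and its
implications. \emph{Theoret. Comput. Sci.} 348, 2005.
\bibitem{IPZ} R.~Impagliazzo, R.~Paturi and F.~Zane. Which problems have strongly
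exponential complexity? \emph{J. Comput. System Sci.} 63, 2001.
\end{thebibliography}

\appendix

\section{Proofs for the recursion}

\paragraph{Proof of Lemma~\ref{lem:window}.}
Call a function $Z$ \emph{regular} if its domain is a box on which
$Z(\ell)-\underline s\sum_i\ell_i$ is non-decreasing and
$Z(\ell)-\overline s\sum_i\ell_i$ is non-increasing.

The function $V_0$ is regular. So is $G_t$: with the flows fixed, raising $x_i$ by
$\varepsilon$ raises the cost by an amount between $\eta_i\pmin\varepsilon$ and
$\pmax\varepsilon$, and the set of admissible flows does not depend on $x$. Restriction to a
smaller box preserves regularity.

Infimal convolution preserves it too. Let $\ell=u+x$ be an optimal split, and let
$\ell'\le\ell$ lie in the sum of the two domains. These domains are boxes, so
$\ell'=u'+x'$ with $u'\le u$ and $x'\le x$ in the respective domains. This gives the first
monotonicity. The second follows in the same way from $\ell'\ge\ell$.

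Hence $Z=U^*$ is regular. If $s_i\le\underline s$, then $\langle s,\ell\rangle-Z(\ell)$ is
non-increasing in $\ell_i$, so one may take $\ell_i=\ell_i^-$ when maximising it. If
$s_i\ge\overline s$, one may take $\ell_i=\ell_i^+$. The same choices are valid at $\hat s$,
which proves the formula.

For $s_i\in I$, the minimand of~\eqref{eq:clamp} is infinite or has slope
$\ell_i^--\max J\le0$ to the left of $I$. It is infinite or has slope $\ell_i^+-\min J\ge0$
to the right of $I$. The inequalities hold by feasibility. Finally, for $\ell\in\dom U^*$ the
formula shows that replacing $s$ by $\hat s$ does not decrease
$\langle s,\ell\rangle-U(s)$.\qed

\paragraph{Proof of Lemma~\ref{lem:hour}.}
At every attainable load, $\psi_b(z)=\max_{\pi\in I}\{\pi z-\bar\psi_b^*(\pi)\}$, because $I$
contains a subgradient of $\psi_b$ at $z$. Substitute this into the definition of $G^*$. Since
$\pi\ge0$, the resulting function is concave in the increments and flows, and it is convex in
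$\pi$. All variables range over compact convex sets, so the maximum and the minimum may be
exchanged.

The maximum over the flow on $e$ gives $\chi_{J_e}(\pi_{b'}-\pi_b)$. The $i$-th side of $B$ is
$B_i^++B_i^-$. Among the splits $x=x^++x^-$ with $x^\pm\in B_i^\pm$, the least value of
$x^++\eta_ix^-$ is $L_i(x)$. The maximum over $x_i$ therefore gives the two remaining
terms.\qed

\paragraph{Proof of Lemma~\ref{lem:round}.}
The map $R_\theta$ is non-decreasing and commutes with multiplication by $q$, and
$\E R_\theta y=y$. Put $\Delta_e(y)=y_u-\gamma_ey_v$. It follows that
\begin{equation}
\Delta_e(R_\theta y)\text{ is zero or has the same strict sign as }\Delta_e(y).
\label{eq:sign}
\end{equation}
Since $\chi_e$ is linear on each half-line, we get
$\E\,\chi_e(\Delta_e(R_\theta y))=\chi_e(\Delta_e(y))$. Next, $R_\theta y_v\ge q^{j+1}$ holds
exactly when $\theta q^j<y_v$. Hence
\[
\E f_{v,\theta}(R_\theta y_v)
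=f_v(1)+\sum_{j=0}^{K-1}\int_1^q\mathbf 1[\theta q^j<y_v]\,f_v'(\theta q^j)\,q^j\,d\theta
=f_v(y_v).
\]
Thus $\E P_\theta(R_\theta y)=P(y)$, and~\eqref{eq:layers} will follow from the first claim.

Let $y$ be optimal. By the sum rule for polyhedral functions, there are subgradients
$\xi_e\in\partial\chi_e(\Delta_e(y))$ and, for each non-terminal $v$,
$\zeta_v\in\partial(f_v+\delta_{[1,q^K]})(y_v)$, such that the linear form
$\sum_e\xi_e\Delta_e(Y)+\sum_v\zeta_vY_v$ depends only on the terminal coordinates of $Y$. Up
to a function of the terminals, therefore,
\[
P_\theta(Y)=\sum_e\bigl[\chi_e(\Delta_e(Y))-\xi_e\Delta_e(Y)\bigr]
+\sum_{v\text{ non-terminal}}\bigl[f_{v,\theta}(Y_v)-\zeta_vY_v\bigr].
\]
Each bracket of the first sum is non-negative, and it vanishes at $R_\theta y$
by~\eqref{eq:sign}. In the second sum, the increment from $q^j$ to $q^{j+1}$ has the sign of
$f_v'(\theta q^j)-\zeta_v$. This quantity is at most $0$ when $\theta q^j<y_v$, and at least
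$0$ otherwise. So $R_\theta y$ minimises every bracket.\qed

\paragraph{Proof of Lemma~\ref{lem:recover}.}
If the final levels are free, take any $\ell_T\in\partial W_T(0)$; it minimises $V_T$. Given
$\ell_t\in\dom V_t$, apply query (b) to $W_{t-1}+G_t^*$. This yields $s$ with
$\ell_t\in\partial W_{t-1}(s)+\partial G_t^*(s)$. Query (a) describes both polytopes, and a
linear program of constant size finds a split $\ell_t=\ell_{t-1}+x_t$ with one term in each.
By Fenchel's equality,
\[
V_{t-1}(\ell_{t-1})+G_t(x_t)=\langle s,\ell_t\rangle-W_{t-1}(s)-G_t^*(s)=V_t(\ell_t).
\]
Summing over $t$ shows that the schedule is optimal.\qed

\section{The curves of the two-store recursion}
\label{app:pair}

This appendix proves Theorem~\ref{thm:pair}. If a convex piecewise-linear function is
sector-separable, its curves are convex and piecewise linear, because every $x>0$ occurs as
either coordinate of an interior point of every sector. The $f_k$ and $g_k$ are unique up to
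additive constants. Hence their \emph{kinks}, the positive points at which the slope changes,
are well defined.

\begin{lemma}[The hourly curves]
\label{lem:gadget}
$G_t^*$ is sector-separable. The kinks of its curves $f_k$ lie among the numbers $p$ and
$\eta_1p$, and those of its curves $g_k$ among the numbers $p$ and $\eta_2p$, where $p$ ranges
over the slopes of hour $t$. The curves are computed with $O(n_t)$ minimum cuts and
$O(n_t\log N)$ further operations.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:hour} with $I=[0,\overline s]$ and $\overline s$ large. Write
$\chi_{B_i^-}(s_i-\eta_i\pi)=\eta_i\chi_{B_i^-}(s_i/\eta_i-\pi)$. The program then has the four
terminals
\[
\tau=(s_1,\ s_1/\eta_1,\ s_2,\ s_2/\eta_2),
\]
and all its ratios $\gamma_e$ equal $1$. We may therefore translate all variables by $1$ and
apply Lemma~\ref{lem:round} with $K=1$ and $q=1+\overline s$. This gives
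\[
G_t^*(s)=G_t^*(0)+\int_0^\infty
\bigl[\kappa_\lambda(\{j:\tau_j>\lambda\})-\kappa_\lambda(\emptyset)\bigr]\,d\lambda .
\]
Here $\kappa_\lambda(S)$ is the minimum, over $\pi\in\{0,1\}^{\text{buses}}$, of
$\sum_b(\bar\psi_b^*)'(\lambda)\,\pi_b$ plus the terms $\chi_e$, with the terminals set to the
indicator vector of $S$. It is a minimum-cut value. As a function of $\lambda$ it is a step
function that jumps only at slopes of hour $t$.

In each sector one fixed order sorts the four terminals, say
$\tau_{(1)}\ge\dots\ge\tau_{(4)}$. Let $S_r$ index the first $r$ of them. The integral equals
\[
\sum_{r=1}^4\int_0^{\tau_{(r)}}
\bigl[\kappa_\lambda(S_r)-\kappa_\lambda(S_{r-1})\bigr]\,d\lambda .
\]
Each term depends on one coordinate of $s$, and has kinks only where $\tau_{(r)}$ is a slope.
After sorting the slopes, it suffices to evaluate the sixteen functions $\kappa_\lambda(S)$ on
at most $n_t+1$ intervals.
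\end{proof}

The next lemma is purely formal. We will apply it both to $U$ and to a discontinuous function.

\begin{lemma}[Splicing along a frontier]
\label{lem:splice}
Let $x_0\ge\dots\ge x_m\ge0$, and define $\varphi$ by~\eqref{eq:frontier}. Let $Z$ be any
sector-separable function, with curves $f_k,g_k,h_k$. Its trace $\mu(y)=Z(\varphi(y),y)$
satisfies
\begin{equation}
\mu(y)=\begin{cases}
f_k(x_k)+g_k(y),&\rho_ky\le x_k\le\rho_{k+1}y\quad(0\le k\le m),\\
h_k(y),&x_k\le\rho_ky\le x_{k-1}\quad(1\le k\le m).
\end{cases}
\label{eq:trace}
\end{equation}
These $2m+1$ closed intervals of $y$ tile $[0,\infty)$. The functions
\[
Z^+(s)=Z\bigl(\min(s_1,\varphi(s_2)),s_2\bigr),\qquad
Z^-(s)=Z\bigl(\max(s_1,\varphi(s_2)),s_2\bigr)
\]
are sector-separable, with curves
\begin{align*}
f_k^+(x)&=f_k(\min(x,x_k)),& f_k^-(x)&=f_k(\max(x,x_k)),\\
g_k^+(y)&=\begin{cases}g_k(y),&\rho_ky\le x_k,\\
\mu(y)-f_k(x_k),&\text{otherwise},\end{cases}&
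g_k^-(y)&=\begin{cases}g_k(y),&\rho_{k+1}y\ge x_k,\\
\mu(y)-f_k(x_k),&\text{otherwise},\end{cases}\\
h_k^+(y)&=\begin{cases}h_k(y),&\rho_ky\le x_k,\\
\mu(y),&\text{otherwise},\end{cases}&
h_k^-(y)&=\begin{cases}h_k(y),&\rho_ky\ge x_{k-1},\\
\mu(y),&\text{otherwise}.\end{cases}
\end{align*}
In each formula the two branches agree at their junction.
\end{lemma}

\begin{proof}
In~\eqref{eq:frontier}, the terms of index $j<k$ are at least $x_{k-1}$, and the terms of index
$j>k$ are at least $\rho_{k+1}y$. So the $k$-th term is the smallest in both cases
of~\eqref{eq:trace}. It equals $x_k$ in the first case and $\rho_ky$ in the second. This
proves~\eqref{eq:trace}. The endpoints of the intervals are, in order,
\[
x_m/\rho_m\le x_{m-1}/\rho_m\le x_{m-1}/\rho_{m-1}\le\dots\le x_1/\rho_1\le x_0/\rho_1 .
\]
Now let $s\in\Sigma_k$. The same two bounds, together with the $k$-th term, give
\begin{equation}
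\min(s_1,x_k)\le\varphi(s_2)\le\max(s_1,x_k).
\label{eq:between}
\end{equation}

\emph{The function $Z^+$.} If $\rho_ks_2>x_k$, then $s_1>x_k$. So $\varphi(s_2)\le s_1$
by~\eqref{eq:between}, and $Z^+(s)=\mu(s_2)$. Suppose instead that $\rho_ks_2\le x_k$. If
$s_1\le x_k$, then $\varphi(s_2)\ge s_1$ and $Z^+(s)=Z(s)$. If $s_1>x_k$, then
$\rho_ks_2\le x_k\le\rho_{k+1}s_2$, so $\varphi(s_2)=x_k$ and $Z^+(s)=f_k(x_k)+g_k(s_2)$. In all
three cases $Z^+(s)=f_k^+(s_1)+g_k^+(s_2)$.

\emph{The function $Z^-$.} If $\rho_{k+1}s_2<x_k$, then $s_1<x_k$. So $\varphi(s_2)\ge s_1$ and
$Z^-(s)=\mu(s_2)$. Suppose instead that $\rho_{k+1}s_2\ge x_k$. If $s_1\ge x_k$, then
$Z^-(s)=Z(s)$. If $s_1<x_k$, then $\varphi(s_2)=x_k$ as before. In all three cases
$Z^-(s)=f_k^-(s_1)+g_k^-(s_2)$.

For $h_k^+$, set $s_1=\rho_ks_2$ in the formula for $\Sigma_k$. For $h_k^-$, do the same in the
formula for $\Sigma_{k-1}$. Agreement at the junctions follows from~\eqref{eq:trace}.
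\end{proof}

\begin{lemma}[A clamp is a splice]
\label{lem:clamp}
Let $U$ be a sector-separable carried function, and consider a feasible restriction
$\ell_1\le e$ or $\ell_1\ge e$ that is not redundant. Put $Z(s)=U(s)-es_1$, and let $x_k$ be the
least minimiser of the curve $f_k$ of $Z$ on $[0,\infty)$. Then the $x_k$ are finite and
non-increasing in $k$, and $\varphi(y)$ is the least minimiser of $Z(\cdot,y)$ on $[0,\infty)$.
The clamped function is $Z^++es_1$ for the upper bound and $Z^-+es_1$ for the lower bound.
\end{lemma}

\begin{proof}
We have $e\le\ell_1^+$. This holds for the upper bound because it is not redundant, and for the
lower bound because it is feasible. By Lemma~\ref{lem:window}, each $f_k$ has slope
$\ell_1^+-e\ge0$ for large $x$, so $x_k$ is finite.

Convexity of $Z(\cdot,x/\rho_k)$ at $x$ gives $f_{k-1}'(x)\le f_k'(x)$ whenever $x>0$ is not a
kink. By right-continuity this holds for all $x$. Hence $x_{k-1}\ge x_k$.

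For $\rho_ky\le\sigma<\rho_{k+1}y$, the right derivative of $Z(\cdot,y)$ at $\sigma$ is
$f_k'(\sigma)$. It is non-negative exactly when $\sigma\ge x_k$. Since the $x_j$ are
non-increasing, this is equivalent to the existence of some $j$ with $\sigma\ge\rho_jy$ and
$\sigma\ge x_j$, that is, to $\sigma\ge\varphi(y)$.

By~\eqref{eq:clamp} and Lemma~\ref{lem:window}, the clamped function is $es_1$ plus the minimum of
$Z(\sigma,s_2)$ over $0\le\sigma\le s_1$ for the upper bound, and over $\sigma\ge s_1$ for the lower
bound. By convexity these minima are attained at $\min(s_1,\varphi(s_2))$ and at
$\max(s_1,\varphi(s_2))$ respectively.
\end{proof}

Clamps on the second store are handled by exchanging the coordinates. This replaces the ratios by
their reciprocals and rescales the argument of each $h_k$. The function
$W_0(s)=\langle s,\ell_0\rangle$ is linear, and sums of sector-separable functions are
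sector-separable. So Lemmas~\ref{lem:gadget}--\ref{lem:clamp} show by induction that every carried
function is sector-separable.

\begin{lemma}[Linear size]
\label{lem:size}
For every carried function and every $k$, the curves $f_k$ and $g_k$ together have at most $4N+52T$
kinks. Each $h_k$ obeys the same bound.
\end{lemma}

\begin{proof}
A \emph{counter of height $H$} for $U$ is a function $\nu:\R_+^2\to\{0,\dots,H\}$ that has the form
$\alpha_k(s_1)+\beta_k(s_2)$ on each $\Sigma_k$, with the following properties. The $\alpha_k$ and
$\beta_k$ are non-decreasing and integer-valued. The function $\alpha_k$ jumps at every kink of $f_k$,
meaning that its right limit exceeds its left limit there, and $\beta_k$ jumps at every kink of $g_k$.

Following a ray through the interior of $\Sigma_k$ shows that $f_k$ and $g_k$ together have at most $H$
kinks. The same then holds for $h_k=f_k(\rho_k\,\cdot)+g_k$. It remains to bound $H$.

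A linear function has a counter of height $0$, and counters add when functions are added. By
Lemma~\ref{lem:gadget}, the sum of the indicators $\mathbf 1[s_i\ge p]$ and $\mathbf 1[s_i\ge\eta_ip]$,
over $i=1,2$ and the slopes $p$ of hour $t$, is a counter for $G_t^*$. Its height is at most $4n_t$.

Consider a one-sided clamp, with $Z$ and the $x_k$ as in Lemma~\ref{lem:clamp}. Let $\nu$ be a counter
for $U$, and hence for $Z$. Apply Lemma~\ref{lem:splice} to $\nu$ \emph{with the frontier of $Z$}. The
function $\nu^\pm$ is sector-separable and takes its values in $\{0,\dots,H\}$. By~\eqref{eq:trace} the
trace of $\nu$ is non-decreasing, so the components of $\nu^\pm$ are non-decreasing and integer-valued.

A kink of the trace of $Z$ in the interior of one of the $2m+1$ intervals comes from a kink of $g_k$ or
of $f_k(\rho_k\,\cdot)$. The trace of $\nu$ therefore jumps there. The curves of $Z^\pm$ and of $\nu^\pm$
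are given by the same formulas. So every kink of $f_k^\pm$ or $g_k^\pm$ is a jump of the corresponding
component of $\nu^\pm$, with two possible exceptions. These are the $m+1$ abscissae $x_k$, and the $2m$
ordinates $\bar y$ that are endpoints in~\eqref{eq:trace}. Adding the indicators $\mathbf 1[s_1\ge x_k]$
and $\mathbf 1[s_2\ge\bar y]$ to $\nu^\pm$ gives a counter for the clamped function, of height at most
$H+3m+1\le H+13$.

There are at most four one-sided clamps per hour, so $H\le\sum_t(4n_t+52)=4N+52T$.
\end{proof}

\paragraph{Proof of Theorem~\ref{thm:pair}.}
Part (i) has been proved. For (ii), store each curve as an AVL tree of its maximal pieces, recording the
left endpoint, slope and intercept of each. Every node also holds a pending transformation
\[
u(x)\mapsto u(ax)+bx+c,\qquad a>0,
\]
which applies to its whole subtree. These transformations compose in $O(1)$ operations, act on a piece in
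$O(1)$ operations, and preserve the order of the pieces. They are pushed down whenever a node is visited.
Nodes are never overwritten: an update copies the nodes that it would change~\cite{DSST}. A subtree may
thus belong to several curves, and balance refers to the unfolded tree.

For curves with $O(N)$ pieces, each of the following takes $O(\log N)$ operations and new nodes.
\begin{itemize}
\item Apply a transformation, by changing a copy of the root.
\item Evaluate a value or a one-sided slope, or find the first point at which the slope of a convex curve
reaches a given number, by one descent.
\item Follow one curve up to a given point and another beyond it. This takes two splits and a join, each
logarithmic on AVL trees~\cite{BFS}. The two pieces at the junction are merged if they are collinear.
\end{itemize}
Adding a hinge $c(x-x_0)_+$ is the third operation, applied to a curve and to the same curve plus an affine
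function.

By Lemma~\ref{lem:gadget}, adding $G_t^*$ amounts to adding an affine function and $O(n_t)$ hinges to each
curve. By Lemmas~\ref{lem:splice} and~\ref{lem:clamp}, a one-sided clamp takes $m+1$ searches for the $x_k$,
then $2m$ joins to form $\mu$, and then one join per curve, together with $O(m)$ transformations and
evaluations. By Lemma~\ref{lem:size} all the trees have $O(N)$ pieces. Hour $t$ therefore costs
$O(n_t\log N)$, and all earlier versions remain available.

It remains to check readability. For query (a), locate the sector of $s$ and evaluate two curves, using
Lemma~\ref{lem:window} outside the quadrant. Near $s$ the function is affine on each of $O(1)$ cones bounded
by the axis directions and the rays. Their gradients are one-sided slopes of the $f_k$ and $g_k$, or the
numbers $\ell_i^\pm$, and $\partial U(s)$ is their convex hull.

For query (b), put $Z=U-\ell_1s_1$. Since $\ell_1\le\ell_1^+$, the proof of Lemma~\ref{lem:clamp} applies, and
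$\mu(y)=\min_{\sigma\ge0}Z(\sigma,y)$ is a convex curve built in $O(\log N)$ operations. One search gives a
minimiser $y$ of $\mu(y)-\ell_2y$. By Lemma~\ref{lem:window}, $(\varphi(y),y)$ is the required maximiser. The
schedule follows from Lemma~\ref{lem:recover}.\qed

\section{The step functions of the $d$-store recursion}
\label{app:fleet}

This appendix proves Theorem~\ref{thm:fleet}.

\paragraph{Normalisation.}
In case (a), shift all slopes so that $\pmin=1$, and take $q=\max(\pmax,2)$. In case (b), divide all costs by
$\eta_{\min}\pmin$. In both cases $I=[1,q^K]$ is a valid window in Lemma~\ref{lem:window}, and every $\eta_i$ is
a power of $q$.

Apply one two-sided clamp per store and hour. Unroll the recursion using~\eqref{eq:clamp} and
Lemmas~\ref{lem:window} and~\ref{lem:hour}. On $I^d$, every carried function $U$ is then the value of a price
program with terminals $s$. Its other variables are the bus prices of each hour and the variable $\sigma$ of each
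clamp. Let $F_\theta(Y)$, for $Y\in\mathcal Y^d$, be the value of the rounded program. By~\eqref{eq:layers} and
Lemma~\ref{lem:window}, these tables determine $U$.

The rounded program depends on $\theta$ only through the numbers $(\bar\psi_{b,t}^*)'(\theta q^j)$. Let $\Theta$
consist of $1$ and the mantissas of all slopes. Every $\theta\mapsto F_\theta(Y)$ is then right-continuous, and it
is constant on each of the at most $N+1$ cells into which $\Theta$ cuts $[1,q)$.

Let $s\in I^d$ with $s_i=\theta q^j<q^K$ and $\theta\in[1,q)$. Raising $s_i$ by $\varepsilon q^j$ changes
$R_{\theta'}s$ only for $\theta'\in[\theta,\theta+\varepsilon)$. So~\eqref{eq:layers} gives the right partial
derivative
\begin{equation}
\partial_iU(s)=\frac{F_\theta(q^{j+1},R_\theta s_{-i})-F_\theta(q^j,R_\theta s_{-i})}{q^{j+1}-q^j}.
\label{eq:deriv}
\end{equation}

\paragraph{The trees.}
Sort $\Theta$ and fix one balanced binary tree over its cells. Each step function is stored as a persistent copy of
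this tree. A node holds an additive tag for its range. It also holds the value on the first cell of that range and
the integral over the range, both counting the tags at and below the node.

A constant is added at the root. Joining an initial part of one function to a final part of another, at a point of
$\Theta$, follows one root-to-leaf path. It creates a new node on each level, and attaches copies of the off-path
children with their accumulated tags. This takes $O(\log N)$ operations, as does an integral over an interval.
Because all the trees have the same shape, several of them can be descended together. A binary search over the cells
that reads a fixed number of functions therefore costs $O(\log N)$ in total.

\paragraph{The addition.}
The programs for $U$ and $G_t^*$ share only their terminals, so their tables add. For each $Y$, the table of $G_t^*$
has at most $n_t+1$ steps. Each of its values is a minimum over the grid prices of the buses, which takes a constant
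number of operations for a fixed park and fixed $K$, once the derivatives of the $\bar\psi_{b,t}^*$ have been looked
up. The table is added by $O(n_t)$ joins of a function to the same function plus a constant. The cost is
$O(n_t\log N)$ for each $Y$. On one bus, each value is a minimum of $K+1$ sums of $O(d)$ terms.

\paragraph{The clamp.}
Fix $Y\in\mathcal Y^d$. Let $\sigma^\star$ be the least minimiser on $I$ of the convex function
\[
\sigma\mapsto U(\sigma,Y_{-i})+\chi_J(Y_i-\sigma).
\]
The second term is affine between consecutive grid points. By~\eqref{eq:deriv}, the right derivative at $\theta q^j$ is
an affine combination of two stored functions at $\theta$. We find the interval $[q^j,q^{j+1}]$ containing
$\sigma^\star$ by reading values at the roots, and then descend the two trees together. This costs $O(K+\log N)$, and
the mantissa of $\sigma^\star$ lies in $\Theta$.

Complete $\sigma^\star$ by an optimal solution of the old program with terminals $(\sigma^\star,Y_{-i})$. The result is
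optimal for the clamped program with terminals $Y$. Since $R_\theta Y=Y$, applying Lemma~\ref{lem:round} to both programs
gives
\[
F_\theta^{\mathrm{new}}(Y)=F_\theta(R_\theta\sigma^\star,Y_{-i})+\chi_J(Y_i-R_\theta\sigma^\star)
\qquad\text{for every }\theta\in[1,q).
\]
As a function of $\theta$, $R_\theta\sigma^\star$ is constant below the mantissa of $\sigma^\star$ and constant from the
mantissa on. So the new function is a single join of two old functions, each shifted by a constant.

There are $dT$ clamps and $(K+1)^d$ grid points. Together with the additions, this gives $O(N\log N)$ operations for a
fixed park and fixed $K$. On one bus it gives $O(dK(K+1)^dN\log N)$.

\paragraph{Readability.}
For query (a), the vector $R_\theta s$ is constant on each of at most $d+1$ intervals of $\theta$. So~\eqref{eq:layers}
is a sum of at most $d+1$ integrals of stored functions. By~\eqref{eq:layers} and Lemma~\ref{lem:window}, $U$ is affine on
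the cells of the arrangement formed by the hyperplanes $s_i=\theta q^j$, with $\theta\in\Theta$ and $0\le j\le K$, and the
hyperplanes $s_i=q^js_{i'}$, with $|j|\le K$. Only $O(1)$ of these pass through $s$. Formula~\eqref{eq:deriv}, evaluated at
a symbolic perturbation of $s$ into each adjacent cell, gives the gradients whose convex hull is $\partial U(s)$. Outside
the window, the missing components are the numbers $\ell_i^\pm$.

For query (b), put $U_0=U$, and let $U_i$ be $U_{i-1}$ clamped with $J=\{\ell_i\}$. These clamps are feasible, and they cost
$O(\log N)$ in all. Up to a linear function of $s_1,\dots,s_i$, the function $U_i$ is the minimum of
$U-\sum_{i'\le i}\ell_{i'}s_{i'}$ over the first $i$ coordinates. Now choose $s_d,s_{d-1},\dots,s_1$ in turn. Take $s_i$ to be
the least minimiser on $I$ of $U_{i-1}-\ell_is_i$, with the later coordinates at their chosen values and the earlier ones at
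$1$. By induction all these coordinates have mantissas in $\Theta$, so the derivative~\eqref{eq:deriv} is constant on each
cell. Each choice is therefore one binary search, descending all the trees together. The resulting $s$ minimises
$U-\langle\cdot,\ell\rangle$ on $I^d$, and hence on $\R^d$ by Lemma~\ref{lem:window}. The schedule follows from
Lemma~\ref{lem:recover}.\qed

\section{The lower bounds}
\label{app:limits}

This appendix proves Theorem~\ref{thm:limits}.

\paragraph{The common reduction.}
Let $c$ be the constant that the conjecture provides for $\varepsilon=\delta/(4C)$. Take two sets of $M$ vectors of
dimension $D=c\log_2M$; we may assume that no vector is zero. We use the standard device of splitting the first set into
groups of at most $g=\lceil M^{1/(2C)}\rceil$ vectors. For each group we build a storage instance in which one evaluation of
$W_T$ decides whether a given vector $u$ is orthogonal to some member of the group.

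Suppose that, for some $\xi>0$, each instance has length $O(gM^\xi)$ and is built in that time. Suppose also that forming a
query, decoding its answer, and the factor $2^{\beta d}$ in part (i), each cost $O(M^\xi)$. A $(C,\delta)$-fast structure then
solves the problem in time
\[
O\Bigl(\frac Mg\,g^CM^{O(C\xi)}+\frac Mg\,M\,g^{1-\delta}M^{O(C\xi)}\Bigr)
=O\bigl(M^{3/2+O(C\xi)}+M^{2-\delta/(2C)+O(C\xi)}\bigr).
\]
Fix $\xi$ so small that this is $O(M^{2-\varepsilon})$, which contradicts the conjecture. It remains to construct the instances.
All of them start from $\ell_0=0$, and all level bounds not mentioned below are wide enough to be inactive.

\paragraph{Part (i).}
Take $d=D$ lossless stores and one hour for each vector $v$ of the group. In that hour $x_i\in[0,v_i]$ and $\psi(z)=2(z-1)_+$.
For $u\in\{0,1\}^d$, the value $G^*(u)$ is $0$ if $u$ is orthogonal to $v$ and $1$ otherwise. So $W_T(u)$ counts the members of
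the group that are not orthogonal to $u$. Take $\beta=\xi/c$.

\paragraph{Parts (ii) and (iii): three kinds of hour.}
Use $\psi(z)=\max(z/R,Rz)$ in every hour, with $R>1$ chosen below. We can act on the carried function in three ways.
\begin{enumerate}
\item An hour whose power box is a single point adds any prescribed linear function, up to a known constant.
\item An idle hour with the level bound $\ell_i=0$ minimises over $s_i$. Store $i$ is then free to hold a new variable.
\item An hour with $x_i\in[0,\omega]$, $x_j\in[-\omega/\eta_j,0]$ and all other stores idle adds, by Lemma~\ref{lem:hour},
\[
\min_{1/R\le\pi\le R}\ \omega\bigl[(s_i-\pi)_++(\pi-s_j/\eta_j)_+\bigr]\ \ge\ \omega\,(s_i-s_j/\eta_j)_+ .
\]
Equality holds when $s_i\in[1/R,R]$, as one sees by taking $\pi=s_i$.
\end{enumerate}
Call the program \emph{ideal} when each term of the third kind is replaced by its lower bound. Suppose the ideal program has an
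optimal solution in which all variables, terminals included, lie in $[1/R,R]$. Then the true program has the same value. In
particular that value is finite, so the instance is feasible; an infeasible clamp would give the value $-\infty$. Since
$|\Delta|=2\Delta_+-\Delta$, we can also add the penalty $\omega|s_i-s_j/\eta_j|$.

\paragraph{Encoding a vector.}
Split the $D$ coordinates into $k$ blocks, where $k$ is a constant chosen below. Number the bit patterns of a block by
$a=0,\dots,K-1$, with $K=2^{\lceil D/k\rceil}$. Block $b$ is given two lossless stores, with water values $s_b$ and $s_b'$. Fix a
ratio $\gamma>1$. The vector $u$, with block patterns $a_1,\dots,a_k$, is encoded by
\[
s_b=\gamma^{a_b},\qquad s_b'=\gamma^{-a_b}.
\]
Then
\[
z^\star_{b,a}:=\min(\gamma^{-a}s_b,\ \gamma^{a}s_b')=\gamma^{-|a-a_b|},
\]
which equals $1$ exactly when $a=a_b$, and is smaller otherwise.

For a member $v$ of the group, let $\mathcal B_v$ be the non-empty set of pairs $(b,a)$ such that pattern $a$ is not orthogonal to
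block $b$ of $v$. Define $\Phi_v(s)$ as the minimum, over real $y$ and $z_{b,a}$, of
\[
y+\sum_{(b,a)\in\mathcal B_v}\Bigl[(z_{b,a}-y)_+-2z_{b,a}
+3(z_{b,a}-\gamma^{-a}s_b)_++3(z_{b,a}-\gamma^{a}s_b')_+\Bigr].
\]
For any $y$, each bracket decreases in $z_{b,a}$ below $z_{b,a}^\star$ and increases above it. The minimum over $y$ is then attained
at $y=\max_{\mathcal B_v}z^\star_{b,a}$. Hence
\[
\Phi_v(s)=\max_{\mathcal B_v}z_{b,a}^\star-2\sum_{\mathcal B_v}z^\star_{b,a}.
\]
The maximum is $1$ if $u$ is not orthogonal to $v$, and it is less than $1$ otherwise.

For each $(b,a)$, count once the members $v$ with $(b,a)\in\mathcal B_v$. The total of the second terms over the group is then computed
from $u$ in time polynomial in $K\log M$. So $\sum_v\Phi_v(s)$ gives the sum of the maxima. That sum is smaller than the size of the
group exactly when $u$ is orthogonal to some member.

\paragraph{Realising the ratios.}
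The members $v$, and within each member the pairs $(b,a)$, are treated one after another. One lossless store therefore suffices for all
the variables $y$, and one for all the $z_{b,a}$. It remains to realise a term $3(z-\gamma^{\pm a}w_0)_+$, where $w_0$ is $s_b$ or $s_b'$.

Write $\gamma^{\pm a}$ as a product of factors $\eta^{\pm1}$, where each $\eta$ is the efficiency of a lossy store. Each factor is realised
by two links: one from the current lossless store to that lossy store, and one from there to a further lossless store, the hub. The third
kind of hour gives a link of ratio $1$ if the lossless store plays the role of $j$. If the lossy store plays that role, it gives ratio
$\eta$ on the way in and ratio $1/\eta$ on the way out. Each intermediate variable is minimised out after its last use, so one hub suffices.

We obtain a chain $w_0,w_1,\dots,w_L$, with ratios $r_l$ whose product is $\gamma^{\pm a}$, and with cost
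\[
\omega\sum_{l=1}^L|w_l-r_lw_{l-1}|+3(z-w_L)_+ .
\]
Suppose that at every query the chain defined by $w_l=r_lw_{l-1}$ stays in $[1/R,R]$. Then all the products $r_{l+1}\cdots r_L$ are at most
$R^2$, so for arbitrary real $w_1,\dots,w_L$,
\[
|w_L-\gamma^{\pm a}w_0|\le R^2\sum_l|w_l-r_lw_{l-1}|.
\]
With $\omega=3R^2$, the minimum over the chain is therefore $3(z-\gamma^{\pm a}w_0)_+$, and it is attained with no penalty.

For part (ii), take $\gamma=1/\eta$ and $R=\gamma^{2K}$. The chains have length $O(K)$ and stay in $[1/R,R]$.

For part (iii), put $\alpha_i=\log(1/\eta_i)$. By Dirichlet's approximation theorem there are integers $1\le m_1\le K$ and $0\le m_2=O(K)$ with
\[
0<|m_1\alpha_1-m_2\alpha_2|<\alpha_2/K.
\]
The left inequality holds by irrationality, and the integers are found by exact search in time polynomial in $K$. Take
$\gamma=\exp|m_1\alpha_1-m_2\alpha_2|$, which is rational. Then $\gamma^{\pm a}$ is a product of $O(K^2)$ factors, and its logarithm is at most
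$\alpha_2$ in absolute value.

Order the factors as follows. While factors above and below $1$ both remain, choose one above $1$ if the partial product is at most $1$, and one
below $1$ otherwise. After that, the partial products move monotonically to their final value. Their logarithms thus never exceed
$\max(\alpha_1,\alpha_2)$ in absolute value. Since also $|\log w_0|\le\alpha_2$, we may take $R=(\eta_1\eta_2)^{-2}$. This gives
$\pmax/\pmin=(\eta_1\eta_2)^{-4}$.

In both parts the optimal $y$ and $z_{b,a}$ lie in $[\gamma^{-K},1]\subset[1/R,R]$. Hence $W_T(s)=\sum_v\Phi_v(s)$ at every query, up to a known
constant. The park has at most $2k+5$ stores. An instance has length $g\,(K\log M)^{O(1)}$ and is built in that time, and a query has length
$K^{O(1)}$; the exponents here are absolute. Since $K\le2M^{c/k}$, a large enough constant $k$ brings all these factors within $O(M^\xi)$. This
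fixes $d$ and completes the proof.\qed

\end{document}
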